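# Directions of negative curvature and the approximation threshold of nonconvex quadratic programming over spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\nu^{\varepsilon}$ and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, how well a nonconvex quadratic function can be minimized in polynomial time over a bounded, strictly feasible spectrahedron of order $\nu$. Accuracy is measured relative to the range of the objective. An approximate second-order point of a barrier problem, followed by one linear optimization, gives the approximation ratio $O(\nu\log\nu)$. The classical interior-point guarantee is $O(\nu^2)$. The method applies to slices of any hyperbolicity cone whose defining polynomial can be evaluated efficiently. Conversely, unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic polynomial-time algorithm attains the ratio $\nu^{1-\varepsilon}$ on spectrahedra for any fixed $\varepsilon>0$, even for concave objectives.

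**Key words.** Nonconvex optimization – Negative curvature – Barrier methods – Hardness of approximation

## 1. Introduction

We consider the global solution of problems of the form

$$\min_x\ f(x)=c^Tx+\tfrac12x^TQx\qquad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K, \tag{1}$$

where $Q$ is an arbitrary symmetric matrix and $\mathcal K$ is the closed hyperbolicity cone of a polynomial of degree $\nu$. The main examples are the nonnegative orthant of $\mathbb R^\nu$ and the cone of positive semidefinite matrices of order $\nu$. In the second case the feasible set $\mathcal F$ is a spectrahedron.

We assume that $\mathcal F$ is compact, and write $f_{\min}$ and $f_{\max}$ for the extreme values of $f$ on it. Following [1, 22], a point $\hat x\in\mathcal F$ has *ratio* $\sigma\ge1$ if

$$f(\hat x)-f_{\min}\le(1-1/\sigma)(f_{\max}-f_{\min}). \tag{2}$$

Our starting point is the method of Moguerza and Prieto [14]. It combines descent and negative curvature directions for a barrier problem, using the curvilinear search of Moré and Sorensen [15]. Their analysis concerns convergence to second-order KKT points, and they assess negative curvature mainly through iteration counts. Their experiments also show that it can change the quality of the answer: on the quadratic program HS44 the method reaches the value $-15$ with these directions and $-13$ without them. This suggests two questions. What can a barrier method with negative curvature guarantee about the *global* minimum? Can any efficient method guarantee more?

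The classical guarantee is due to Ye [24], who minimizes $f$ over an ellipsoid inscribed at the analytic center of a polytope. By the inclusion theorem of Nesterov and Nemirovskii [19], the same argument gives the ratio $O(\nu^2)$ for (1). As far as we know, no better bound in terms of $\nu$ has been published for general spectrahedra.

More is known under additional structure. Logarithmic ratios are available for homogeneous problems on symmetric sets [16, 17, 18, 20]. Intersections of ellipsoids are treated in [21, 23, 25], and objectives with a fixed number of negative eigenvalues in [4, 22].

On the negative side, Bellare and Rogaway [1] exclude the ratio $2^{(\log n)^\delta}$ for polytopes in $\mathbb R^n$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. Harrow and Montanaro [9] obtain subpolynomial lower bounds for related problems on density matrices.

We close this gap for spectrahedra, under the input assumptions of Section 2.

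- A barrier method with negative curvature attains the ratio $O(\nu\log\nu)$ for (1) in polynomial time (Theorem 1).
- Unless $\mathrm{FPT}=\mathrm{W}[1]$, the ratio $\nu^{1-\varepsilon}$ cannot be attained on spectrahedra in deterministic polynomial time (Theorem 2).

The hypothesis $\mathrm{FPT}\neq\mathrm{W}[1]$ states that the existence of a $k$-clique in a graph with $N$ vertices cannot be decided in time $C(k)N^{O(1)}$ for any computable function $C$. It follows from the exponential time hypothesis [3].

Several ingredients have precedents. Nesterov [18] derived global bounds on $\ell_p$-balls from second-order optimality conditions, and inverse barrier terms are classical [5]. The new point in Theorem 1 is that the loss is linear, rather than quadratic, in the asymmetry of the feasible set. The reduction for Theorem 2 uses fingerprint vectors as in [2], and codes and hashing in the spirit of [11]. Its amplification step was suggested by the multiplicativity theorem of King [12].

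Section 2 gives the notation and the scheme of the algorithm. Sections 3 and 4 describe the directions and the search, and Section 5 states the guarantee. Section 6 constructs the difficult problems and Section 7 states the lower bound. Section 8 contains some conclusions. The proofs are in the Appendix.

## 2. Notation and general comments

Let $h$ be a homogeneous hyperbolic polynomial of degree $\nu$ on $\mathbb R^n$, positive on the interior of its closed hyperbolicity cone $\mathcal K$. We recall some results of Gårding [6]; see also [8]. For each $e\in\operatorname{int}\mathcal K$ and each $x$, the polynomial $t\mapsto h(te-x)$ has $\nu$ real roots $\lambda_i(x)$, called the eigenvalues of $x$ relative to $e$. The cone $\mathcal K$ is convex and consists of the points with nonnegative eigenvalues. The function $h^{1/\nu}$ is concave on it. For the semidefinite cone, $h=\det$.

We also use the Helton–Vinnikov theorem [10], in the form given in [13]. For any $x,y\in\mathbb R^n$ there are real symmetric matrices $U,V$ of order $\nu$ such that

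$$h(t_0e+t_1x+t_2y)=h(e)\det(t_0I+t_1U+t_2V)\quad\text{for all }t_0,t_1,t_2. \tag{3}$$

Thus a combination of $e,x,y$ has the same eigenvalues as the corresponding combination of $I,U,V$. These matrices appear only in the proofs.

The data of (1) are rational, and we make the following assumptions.

- **A.1** The input includes a rational point $x^0\in\mathcal F$ and rational radii $r_0,r_1>0$. The Euclidean ball of radius $r_0$ about $x^0$ lies in $\mathcal K$, and the ball of radius $r_1$ about $x^0$ contains $\mathcal F$.
- **A.2** The polynomial $h$ has rational coefficients and can be evaluated exactly at rational points in polynomial time.

Polynomial time means polynomial in $\nu$ and in the bit length of the input. The determinant satisfies A.2.

**Lemma 1.** *Under A.1 and A.2, the following can be computed in polynomial time:*

*(a) a rational point of $\mathcal F$ that maximizes a given linear function to within a given additive error;*

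*(b) a rational point $e\in\mathcal F\cap\operatorname{int}\mathcal K$ such that, with $\Lambda=6\nu$, the eigenvalues relative to $e$ satisfy*

$$0\le\lambda_i(y)\le\Lambda\qquad\text{for all }y\in\mathcal F\text{ and all }i. \tag{4}$$

If $\mathcal F$ is symmetric about $x^0$, we may instead take $e=x^0$ and $\Lambda=2$, because $2e-y\in\mathcal K$ for all $y\in\mathcal F$. From now on $e$ and $\Lambda$ are fixed. We set

$$p=\lceil\log_2 2\nu\rceil,\qquad\kappa=(p+1)\Lambda,\qquad\omega=\Lambda\nu,\qquad R=f_{\max}-f_{\min}.$$

Directions are measured by

$$\|d\|_e^2=\sum_i\lambda_i(d)^2=d^THd,\qquad H=-\nabla^2\log h(e).$$

This is a norm on the null space of $A$, since $\mathcal F$ contains no line. By (3) and (4), the diameter of $\mathcal F$ in this norm is at most $\omega$. By (3) again, $\lambda_{\min}$ is 1-Lipschitz in this norm.

For a barrier parameter $\mu>0$, the merit function is

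$$\phi(x)=f(x)+B(x),\qquad B(x)=\frac{\mu}{\nu4^p}\sum_{i=1}^\nu\lambda_i(x)^{-p}. \tag{5}$$

The coefficients of $t\mapsto h(x+te)/h(x)$ are the elementary symmetric functions of the numbers $1/\lambda_i(x)$. Hence $B$, $\nabla B$ and $\nabla^2B$ can be computed exactly in polynomial time, by interpolation and Newton's identities.

We may assume $R>0$. By A.1, $|\log R|$ is then bounded by a known polynomial in the input length. We can therefore list polynomially many powers of two, one of which satisfies

$$\frac{R}{270\kappa}<\mu\le\frac{R}{135\kappa}. \tag{6}$$

The algorithm tries all of them.

> **for** each $\mu$ in the list
>
> 1. Set $x=e$.
> 2. If $f(x)\le f(e)-\mu$, record $x$ and pass to the next $\mu$.
> 3. Compute the directions $d_x$ and $d_n$ (Section 3).
> 4. If either is nonzero, update $x$ (Section 4) and return to step 2.
> 5. Compute $y^+\in\mathcal F$ maximizing $\nabla f(x)^Ty$ to within $\mu$. Record $x$, $y^+$ and $(x+y^+)/2$.
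>
> **return** the recorded point $\hat x$ with the least value of $f$.

Step 5 *maximizes* the linearized objective. Its purpose is to find a segment on which $f$ varies substantially.

## 3. Computation of the search directions

Both directions lie in the null space of $A$. When nonzero, they are scaled by rational factors so that $\frac12\le\|d\|_e\le1$.

### 3.1. The descent direction

If $|\nabla\phi(x)^Td|\le(\mu/\omega)\|d\|_e$ for all $d$ with $Ad=0$, we set $d_x=0$. Otherwise $d_x$ is the steepest descent direction in the norm $\|\cdot\|_e$, obtained from one linear system. It satisfies

$$\nabla\phi(x)^Td_x\le-\frac{\mu}{2\omega}. \tag{7}$$

### 3.2. The direction of negative curvature

Let the columns of $W$ be a rational basis of the null space of $A$. We compute a symmetric indefinite factorization of $W^T(\nabla^2\phi(x)+\mu\omega^{-2}H)W$. If this matrix is positive semidefinite, we set $d_n=0$. Otherwise the factorization gives, after a choice of sign, a direction with

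$$\nabla\phi(x)^Td_n\le0,\qquad d_n^T\nabla^2\phi(x)d_n\le-\frac{\mu}{4\omega^2}. \tag{8}$$

When both directions vanish, $x$ is an approximate second-order point, in the sense that

$$|\nabla\phi(x)^T(y-x)|\le\mu,\qquad(y-x)^T\nabla^2\phi(x)(y-x)\ge-\mu\qquad\text{for all }y\in\mathcal F. \tag{9}$$

## 4. The curvilinear search

We use the curve of [14, 15]. A fixed step is enough for our purposes. Define

$$L=2^{12}(p+2)^34^p+512\cdot270\kappa,\qquad\alpha=\frac1{64L\omega^2}.$$

Both $L$ and $1/\alpha$ are bounded by polynomials in $\nu$. The next iterate is obtained from

$$x+\alpha^2d_x+\alpha d_n$$

by writing this point as $e+Wv$ and rounding $v$ to a fixed dyadic grid. The grid is fine enough that the error is at most $\alpha^3$ in the norm $\|\cdot\|_e$. Rounding keeps the bit length of the iterates polynomial.

A value of $\mu$ is abandoned if an iterate leaves $\operatorname{int}\mathcal K$, or if more than $32\omega^2/\alpha^2$ steps would be needed. The whole algorithm therefore runs in polynomial time.

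## 5. The approximation guarantee

The argument has three parts.

- Lemma 2 shows that the search terminates properly for the value of $\mu$ in (6).
- Lemma 3 bounds the curvature of $B$ along feasible displacements by a *linear* function of the endpoints.
- Step 5 controls this linear function on all of $\mathcal F$. The second-order condition (9) then limits how far $f$ can fall anywhere in $\mathcal F$.

**Lemma 2.** *A value of $\mu$ satisfying (6) is not abandoned. Its final iterate $x\in\mathcal F$ either satisfies $f(x)\le f(e)-\mu$, or satisfies (9) and $\lambda_{\min}(x)\ge1/8$.*

The vector $z$ in the next result is the usual barrier estimate of the multiplier for the constraint $x\in\mathcal K$.

**Lemma 3.** *Let $x\in\mathcal F$ satisfy $\lambda_{\min}(x)\ge1/8$, and let $z=-\nabla B(x)$. Then, for all $y\in\mathcal F$,*

$$z^Ty\ge0,\qquad z^Tx\le z^T(e-x)+\mu, \tag{10}$$

$$(y-x)^T\nabla^2B(x)(y-x)\le16\kappa\,z^T(x+y). \tag{11}$$

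**Theorem 1.** *Under A.1 and A.2, the algorithm is deterministic, runs in polynomial time, and returns a rational feasible point of (1) with ratio*

$$270\kappa=1620\,\nu\,(\lceil\log_2\nu\rceil+2).$$

*If $\mathcal F$ is symmetric about $x^0$, the choice $e=x^0$, $\Lambda=2$ gives the ratio $540(\lceil\log_2\nu\rceil+2)$.*

The directions $d_n$ cannot be omitted. If $\mathcal F$ is a cube centered at $e$ and $f(x)=-\|x-e\|^2$, then $d_x=0$ at $e$, and step 5 may also return $e$. This point is a global maximizer.

## 6. A family of difficult problems

Fix an integer $r\ge5$, a clique size $k\ge2$, and a graph without loops on $N\ge2$ vertices. We construct a system of semidefinite constraints, called a *stage*. It links an input matrix $Y$ of arbitrary order to an output matrix $X$ whose order is $D$ times larger.

If the graph has a $k$-clique, a stage can preserve the Frobenius norm. Otherwise it reduces the squared norm by a factor of nearly $D$. The number of matrices in a stage does not depend on the order of $Y$. Their cost therefore becomes negligible when many stages are chained.

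### 6.1. The parameters

Let $m=k(k-1)/2$ and $\ell_0=\lceil\log_2N\rceil$. For an integer $c_1\geq 2$ chosen below, set

$$s=rk,\qquad q=(c_1\ell_0)^r,\qquad D=q^s,\qquad\gamma=q^{-1+1/r},\qquad\delta=\frac1{8^mD}.$$

Let $\mathbb F$ be a field of prime order between $\ell_0\delta^{-2\cdot3^m}$ and twice this number. In particular $|\mathbb F|>s$. Let $\ell$ be the least integer with $M=|\mathbb F|^\ell\ge N$. Then $\ell\le\ell_0$, $M\le N|\mathbb F|$, and

$$\xi:=\ell/|\mathbb F|\le\delta^{2\cdot3^m}. \tag{12}$$

We have $\ln(2M)\le C(k,r)(1+\ln c_1)\ell_0$, where $C(k,r)$ denotes, here and below, a computable constant depending only on $k$ and $r$. We can thus choose $c_1$, depending only on $k$ and $r$, so that

$$q^{1/r}\ge4\ln(2M). \tag{13}$$

For a vector $a$ over $\mathbb F$ and $\rho\in\mathbb F$, write $a(\rho)=\sum_ia_i\rho^{i-1}$. Two distinct vectors in $\mathbb F^\ell$ take the same value for at most a fraction $\xi$ of the elements $\rho$. We identify the vertices of the graph with distinct vectors in $\mathbb F^\ell$.

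### 6.2. The consistency constraints

Number the pairs $(i,i')$ with $1\le i<i'\le k$ as $\pi=1,\dots,m$. An *edge* is an ordered pair $g=(u,u')$ of adjacent vertices. Given $\rho\in\mathbb F$, we say that $g$ *fits* $\tau\in\mathbb F^k$ at $\pi=(i,i')$ if $u(\rho)=\tau_i$ and $u'(\rho)=\tau_{i'}$.

We introduce positive semidefinite variables of the same order as $Y$:

- $E_{\pi,g}$, for each $\pi$ and each edge $g$;
- $G^\rho_\tau$ and $J^\rho_{\pi,\tau,0}$, for all $\rho$, $\tau$ and $\pi$;
- $J^\rho_{\pi,\tau,g}$, whenever $g$ fits $\tau$ at $\pi$ for the value $\rho$.

Sums run over the variables that exist. For all values of the free indices, the constraints are

$$\sum_gE_{\pi,g}\preceq Y,\qquad\sum_\tau G^\rho_\tau\preceq Y, \tag{14}$$

$$G^\rho_\tau=J^\rho_{\pi,\tau,0}+\sum_gJ^\rho_{\pi,\tau,g}, \tag{15}$$

$$\sum_\tau J^\rho_{\pi,\tau,g}\preceq E_{\pi,g},\qquad J^\rho_{\pi,\tau,0}\preceq\xi Y. \tag{16}$$

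It is essential that $E_{\pi,g}$ does not depend on $\rho$. The variables $J^\rho_{\pi,\tau,0}$ serve only to make the system strictly feasible.

### 6.3. The output constraints

Choose vectors $w_a\in\{-1,1\}^q$, one for each $a\in\mathbb F^\ell$, with $(w_a^Tw_{a'})^2\le\gamma q^2$ whenever $a\ne a'$. For random signs, Hoeffding's inequality and (13) bound the expected number of violating pairs by $1/4$. The method of conditional expectations therefore finds such vectors in time polynomial in $M$ and $q$.

Put $F_a=w_aw_a^T/q$, and add one more symbol $*$ with $F_*=I/q$. For $\rho,v\in\mathbb F$, let

$$\mathcal A^\rho_v=\{a\in\mathbb F^\ell:a(\rho)=v\}\cup\{*\}.$$

All the matrices $F_a$ have trace one. For $a\in\mathcal A^\rho_v$ and $a'\in\mathcal A^\rho_{v'}$ they satisfy

$$\operatorname{tr}(F_aF_{a'})\le1,\qquad\text{and}\qquad\operatorname{tr}(F_aF_{a'})\le\gamma\ \text{ if }v\ne v'. \tag{17}$$

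For $j=1,\dots,s$ and $a\in\mathcal A^\rho_{\tau(j)}$, introduce a variable $Z^\rho_{\tau,j,a}\succeq0$ whose order is $q^{j-1}$ times that of $Y$. We use the abbreviations

$$Z^\rho_{\tau,0}=G^\rho_\tau,\qquad Z^\rho_{\tau,j}=\sum_aZ^\rho_{\tau,j,a}\otimes F_a.$$

The remaining constraints of the stage are

$$\sum_aZ^\rho_{\tau,j,a}\preceq Z^\rho_{\tau,j-1},\qquad0\preceq X\preceq\sum_\tau Z^\rho_{\tau,s}. \tag{18}$$

The same matrix $X$ must satisfy (18) for every $\rho$.

## 7. The lower bound

In this section and in its proofs, $\|\cdot\|$ is the Frobenius norm.

The central result says that, without a clique, $Y$ must be spread over many values of $\tau$ for some $\rho$. The matrices involved need not commute, and the bound does not depend on their order. This is what allows the stages to be chained.

**Lemma 4.** *Suppose the graph has no $k$-clique and (14)–(16) hold with $Y\succeq0$. Then there is $\rho\in\mathbb F$ with*

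$$\sum_\tau\|G^\rho_\tau\|^2\le D^{-2}\|Y\|^2.$$

The output constraints convert this spreading into a loss of norm.

**Lemma 5.** *Let $Y\succeq0$ have any order.*

*(a) If the graph has a $k$-clique, the stage has a solution with $X=Y\otimes F$, where $F$ is positive semidefinite and has rank one and trace one.*

*(b) Otherwise, every solution satisfies $\|X\|^2\le D^{-1+3/r}\|Y\|^2$.*

**Theorem 2.** *Let $0<\varepsilon<1$. Suppose a deterministic polynomial-time algorithm attains the ratio $\nu^{1-\varepsilon}$ for all problems (1) in which $\mathcal K$ is the semidefinite cone of order $\nu$, A.1 holds, and $-f$ is the squared Frobenius norm of a principal submatrix. Then $\mathrm{FPT}=\mathrm{W}[1]$.*

The two theorems also settle the exponent for Euclidean norm maximization.

**Corollary 1.** *Let $S$ be a rational linear map and $\mathcal F$ a spectrahedron of order $\nu$ satisfying A.1. The value $\max_{x\in\mathcal F}\|Sx\|_2$ can be approximated within a factor $O(\sqrt{\nu\log\nu})$ in deterministic polynomial time. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the factor $\nu^{1/2-\varepsilon}$ cannot be attained in this way for any fixed $\varepsilon>0$.*

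## 8. Conclusions

Directions of negative curvature, together with one linear optimization, give a global guarantee that is nearly linear in $\nu$. The method needs no semidefinite representation of the cone. On spectrahedra its exponent is optimal among deterministic polynomial-time algorithms, provided $\mathrm{FPT}\ne\mathrm{W}[1]$.

The lower bound uses large matrix blocks and makes no claim about polyhedra. We have not shown that it follows from $\mathrm P\ne\mathrm{NP}$ alone. The step length and the constants were chosen to simplify the proofs and are not meant for an implementation.

## A. Appendix

### A.1. Proof of Lemma 1

A point $x$ belongs to $\mathcal K$ exactly when all coefficients of $t\mapsto h(x+tx^0)$ are nonnegative. Membership can thus be tested in polynomial time.

A linear function can be weakly optimized in polynomial time over a convex body given by a membership test, an inner ball and an outer ball [7, Section 4.3]. A slight contraction towards the center of the inner ball makes the result strictly feasible. Applying this within $\{x:Ax=b\}$ proves (a).

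For (b), maximize $t$ in the same way over

$$\{(x,t):x\in\mathcal F,\ t\ge0,\ t^\nu\le h(x)\}.$$

This set is convex by the concavity of $h^{1/\nu}$, which together with A.1 also provides inner and outer balls. We obtain an interior point $e$ with $h(e)\ge\frac12\max_{\mathcal F}h$. For $y\in\mathcal F$,

$$2\ge\frac{h((1-\frac1\nu)e+\frac1\nu y)}{h(e)}=\prod_i\Big(1-\frac1\nu+\frac{\lambda_i(y)}\nu\Big)\ge\Big(1-\frac1\nu\Big)^{\nu-1}\frac{\lambda_{\max}(y)}\nu\ge\frac{\lambda_{\max}(y)}{3\nu}.$$

This gives (4). ∎

### A.2. Proof of Lemma 2

Let $x\in\mathcal F$ satisfy $\lambda_{\min}(x)\ge1/16$, and let $d\neq0$ satisfy $Ad=0$. The points $x\pm d/(16\|d\|_e)$ are feasible, so

$$|\nabla f(x)^Td|\le8R\|d\|_e,\qquad|d^TQd|\le512R\|d\|_e^2.$$

Apply (3) to $x$ and $d$. Up to sign, the $j$-th derivative of $\operatorname{tr}(U+tV)^{-p}$ at $t=0$ is a sum of $p(p+1)\cdots(p+j-1)$ traces. Each is the trace of a product of $p+j$ factors $U^{-1}$ and $j$ factors $V$. The spectral norms of these factors are at most $16$ and $\|d\|_e$. Since $R\le270\kappa\mu$, we obtain

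$$|\nabla^j\phi(x)[d,\dots,d]|\le L\mu\|d\|_e^j,\qquad j=1,2,3. \tag{19}$$

Now consider an interior iterate with $\phi(x)\le\phi(e)$ and $f(x)>f(e)-\mu$. Since $B(e)\le\mu$, we have $B(x)\le2\mu$. Hence $\lambda_{\min}(x)^{-p}\le2\nu4^p\le8^p$, that is, $\lambda_{\min}(x)\ge1/8$.

The step and the rounding have total length at most $2\alpha+\alpha^3\le1/16$, so (19) holds along both. Taylor's theorem gives, for the next iterate $x^+$,

$$\phi(x^+)-\phi(x)\le\alpha\nabla\phi^Td_n+\alpha^2\Big(\nabla\phi^Td_x+\tfrac12d_n^T\nabla^2\phi\,d_n\Big)+4L\mu\alpha^3.$$

The constant 4 covers $3/2$ from the remaining quadratic terms, $4/3$ from the cubic remainder and $1$ from rounding.

If either direction is nonzero, (7) and (8) show that the first term is nonpositive and that the expression in parentheses is at most $-\mu/(8\omega^2)$. By the choice of $\alpha$,

$$\phi(x^+)\le\phi(x)-\frac{\mu\alpha^2}{16\omega^2}.$$

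By induction, all iterates are interior and satisfy $\phi(x)\le\phi(e)$. While $f(x)>f(e)-\mu$, we also have $\phi(x)>\phi(e)-2\mu$. The search therefore stops within $32\omega^2/\alpha^2$ steps, in one of the two stated ways. ∎

### A.3. Proof of Lemma 3

Apply (3) to $x$ and $y$. Then $\frac18I\preceq U\preceq\Lambda I$ and $0\preceq V\preceq\Lambda I$, and we may take $U=\operatorname{diag}(\lambda_i)$. Let $\mu'=\mu/(\nu4^p)$ and $Z=\mu'pU^{-p-1}$. Differentiating (5) gives

$$z^Te=\operatorname{tr}Z,\qquad z^Tx=\operatorname{tr}(ZU),\qquad z^Ty=\operatorname{tr}(ZV)\ge0.$$

The quantity $\lambda^{-p-1}(2\lambda-1)$ is nonpositive for $0<\lambda\le\frac12$, and at most $2^{p+1}$ for $\lambda>\frac12$. Therefore

$$z^Tx-z^T(e-x)=\mu'p\sum_i\lambda_i^{-p-1}(2\lambda_i-1)\le\mu\,p\,2^{1-p}\le\mu.$$

This proves (10).

With $C=V-U$, the left-hand side of (11) equals

$$\mu'p\sum_{j=1}^{p+1}\sum_{i,l}\lambda_i^{-j}\lambda_l^{-(p+2-j)}C_{il}^2.$$

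By the weighted arithmetic–geometric mean inequality and the symmetry of $C$, this is at most

$$\mu'p(p+1)\operatorname{tr}(U^{-p-2}C^2)\le8(p+1)\operatorname{tr}(ZC^2).$$

Finally, $C^2\preceq2U^2+2V^2\preceq2\Lambda(U+V)$, which gives (11). ∎

### A.4. Proof of Theorem 1

The running time was established in Section 4. Let $\Delta=f_{\max}-f(\hat x)$. By (2), we must show that $\Delta\ge R/(270\kappa)$.

Consider the value of $\mu$ in (6) and its final iterate $x$. If $f(x)\le f(e)-\mu$, then $\Delta\ge\mu$ and we are done. Otherwise, by Lemma 2, condition (9) holds and Lemma 3 applies.

The quadratic $\psi(t)=f(x+t(y^+-x))$ takes values in $[f(\hat x),f_{\max}]$ at $t=0,\frac12,1$. Hence

$$\psi'(0)=3\big(\psi(\tfrac12)-\psi(0)\big)+\big(\psi(\tfrac12)-\psi(1)\big)\le4\Delta.$$

By the choice of $y^+$, it follows that $\nabla f(x)^T(y-x)\le4\Delta+\mu$ for all $y\in\mathcal F$. Since $\nabla f(x)=\nabla\phi(x)+z$, condition (9) gives $z^T(y-x)\le4\Delta+2\mu$. Taking $y=e$ and using (10), we find

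$$z^Tx\le4\Delta+3\mu,\qquad z^Ty\le8\Delta+5\mu\quad\text{for all }y\in\mathcal F.$$

Let $y$ be a global minimizer and put $d=y-x$. From (9)–(11),

$$-\nabla f(x)^Td\le\mu+z^Tx\le4\Delta+4\mu,$$

$$-d^TQd\le\mu+d^T\nabla^2B(x)d\le\mu+16\kappa(12\Delta+8\mu).$$

Using $f_{\max}-f(x)\le\Delta$ and $\kappa\ge2$, we conclude that

$$R\le\Delta-\nabla f(x)^Td-\tfrac12d^TQd\le99\kappa\Delta+67\kappa\mu\le99\kappa\Delta+\tfrac12R.$$

Thus $\Delta\ge R/(198\kappa)$. ∎

### A.5. Proof of Lemma 4

*Normalization.* Assume $Y\ne0$. All matrices in (14)–(16) are bounded above by $Y$, so we may restrict them to its range and assume $Y\succ0$. Replace each such matrix $U$ by $Y^{-1/2}UY^{-1/2}$. The constraints now hold with $I$ in place of $Y$.

Define the inner product and norm

$$\langle U,V\rangle=\frac{\operatorname{tr}(UYVY)}{\|Y\|^2},\qquad|U|^2=\langle U,U\rangle.$$

We have $|I|=1$, and $\langle U,V\rangle\ge0$ for $U,V\succeq0$. Consequently $|\cdot|$ is monotone on positive semidefinite matrices, and for such matrices

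$$\sum_i|U_i|^2\le\Big|\sum_iU_i\Big|^2. \tag{20}$$

For a family $U=(U^\rho_\tau)$, let

$$[U]=\Big(\mathbb E_\rho\sum_\tau|U^\rho_\tau|^2\Big)^{1/2},$$

where $\rho$ is uniform in $\mathbb F$. This is a norm, and it suffices to prove $[G]\le8^m\delta=1/D$. We omit the superscript $\rho$ from now on.

*Splitting by eigenvalues.* Set

$$\delta_\pi=\delta^{2\cdot3^{\pi-1}},\qquad K_\pi=(\delta_1\cdots\delta_\pi)^{-1}=\delta^{1-3^\pi},\qquad K_0=1.$$

By (12),

$$\xi\le\delta_\pi,\qquad K_{\pi-1}\sqrt{\delta_\pi}=\delta,\qquad K_m\sqrt\xi\le\delta. \tag{21}$$

Let $P_{\pi,g}$ be the spectral projector of $E_{\pi,g}$ for the eigenvalues that are at least $\delta_\pi$, and let $P^\perp_{\pi,g}=I-P_{\pi,g}$. Define the order-preserving linear map

$$\Gamma_\pi(U)=\sum_gP_{\pi,g}UP_{\pi,g}.$$

It does not depend on $\rho$. Since $P_{\pi,g}\preceq E_{\pi,g}/\delta_\pi$, we have $\Gamma_\pi(I)\preceq I/\delta_\pi$. Let $\Gamma^\tau_\pi$ be the same sum restricted to the edges that fit $\tau$ at $\pi$. Let $\Theta_\pi=\Gamma_1\circ\cdots\circ\Gamma_{\pi-1}$, so that $\Theta_\pi(I)\preceq K_{\pi-1}I$.

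For $J\succeq0$ and an orthogonal projector $P$,

$$J\preceq J+(P-P^\perp)J(P-P^\perp)=2PJP+2P^\perp JP^\perp.$$

Apply this to each edge term of (15), and use $J_{\pi,\tau,g}\preceq G_\tau$. The result is

$$G_\tau\preceq2\Gamma^\tau_\pi(G_\tau)+2V_{\pi,\tau},\qquad V_{\pi,\tau}=J_{\pi,\tau,0}+\sum_gP^\perp_{\pi,g}J_{\pi,\tau,g}P^\perp_{\pi,g}.$$

Substitute these inequalities into one another for $\pi=1,\dots,m$. Since $G_\tau\preceq I$, and $\Gamma^\tau_\pi(U)\preceq\Gamma_\pi(U)$ for $U\succeq0$, we get

$$G_\tau\preceq2^m\Big(S_\tau+\sum_{\pi=1}^m\Theta_\pi(V_{\pi,\tau})\Big),\qquad S_\tau=\Gamma^\tau_1\circ\cdots\circ\Gamma^\tau_m(I). \tag{22}$$

*The first term.* For a tuple of edges $\mathbf g=(g_1,\dots,g_m)$, let

$$W_{\mathbf g}=P_{1,g_1}\cdots P_{m,g_m}\cdots P_{1,g_1}\succeq0.$$

These matrices do not depend on $\rho$, and $\sum_{\mathbf g}W_{\mathbf g}\preceq K_mI$. For a given $\rho$, there is at most one $\tau$ such that $g_\pi$ fits $\tau$ at $\pi$ for every $\pi$. So $\bar S=\sum_\tau S_\tau$ is the sum of $W_{\mathbf g}$ over the tuples for which such a $\tau$ exists.

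Because there is no $k$-clique, every tuple assigns two different vertices to some index $i\in\{1,\dots,k\}$. A fitting $\tau$ can exist only if these two vertices have the same value at $\rho$, which has probability at most $\xi$. Thus $\bar S\preceq K_mI$ and $\mathbb E_\rho\bar S\preceq\xi K_mI$. By (20) and (21),

$$[S]^2\le\mathbb E_\rho|\bar S|^2\le K_m\,\mathbb E_\rho\langle\bar S,I\rangle\le\xi K_m^2\le\delta^2. \tag{23}$$

*The remaining terms.* Fix $\pi=(i,i')$ and write $K=K_{\pi-1}$. The matrices $\Theta_\pi(J_{\pi,\tau,0})$ are each bounded by $\xi KI$, and their sum over $\tau$ is bounded by $KI$. Therefore

$$\sum_\tau|\Theta_\pi(J_{\pi,\tau,0})|^2\le\xi K^2.$$

For the other part of $V_{\pi,\tau}$, set $U_g=\Theta_\pi(P^\perp_{\pi,g}E_{\pi,g}P^\perp_{\pi,g})$. These matrices do not depend on $\rho$, and they satisfy

$$0\preceq U_g\preceq\delta_\pi KI,\qquad\sum_gU_g\preceq KI.$$

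Group the vectors $\tau$ according to $v=(\tau_i,\tau_{i'})$, and write $g(\rho)=(u(\rho),u'(\rho))$ for $g=(u,u')$. By (20) and (16),

$$\sum_\tau\Big|\Theta_\pi\Big(\sum_gP^\perp_{\pi,g}J_{\pi,\tau,g}P^\perp_{\pi,g}\Big)\Big|^2\le\sum_v\Big|\sum_{g:\,g(\rho)=v}U_g\Big|^2.$$

Two distinct edges have the same value at $\rho$ with probability at most $\xi$. The expectation of the right-hand side is therefore at most

$$\sum_g|U_g|^2+\xi\Big|\sum_gU_g\Big|^2\le(\delta_\pi+\xi)K^2.$$

Adding the two parts and using (21),

$$[\Theta_\pi(V_\pi)]\le K\big(\sqrt\xi+\sqrt{\delta_\pi+\xi}\big)\le3\delta. \tag{24}$$

From (22)–(24), $[G]\le2^m(3m+1)\delta\le8^m\delta$. ∎

### A.6. Proof of Lemma 5

(a) Let $u_1,\dots,u_k$ form a clique. Define

$$\tau^\rho=(u_1(\rho),\dots,u_k(\rho)),\qquad a_j=\sum_{i=1}^kj^{\,i-1}u_i\in\mathbb F^\ell.$$

By linearity, $a_j(\rho)=\tau^\rho(j)$. For $\pi=(i,i')$ and $g=(u_i,u_{i'})$, set

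$$E_{\pi,g}=G^\rho_{\tau^\rho}=J^\rho_{\pi,\tau^\rho,g}=Y,\qquad Z^\rho_{\tau^\rho,j,a_j}=Y\otimes F_{a_1}\otimes\cdots\otimes F_{a_{j-1}}.$$

Set the other auxiliary variables to zero. Then (14)–(16) and (18) hold with

$$X=Y\otimes F_{a_1}\otimes\cdots\otimes F_{a_s},$$

and this matrix does not depend on $\rho$.

(b) Take $\rho$ from Lemma 4 and omit it from the notation. For any $\tau$ and $\tau'$,

$$\operatorname{tr}(Z_{\tau,j}Z_{\tau',j})=\sum_{a,a'}\operatorname{tr}(Z_{\tau,j,a}Z_{\tau',j,a'})\operatorname{tr}(F_aF_{a'}).$$

All the traces are nonnegative. By (17) and (18), the sum is at most $\operatorname{tr}(Z_{\tau,j-1}Z_{\tau',j-1})$, and at most $\gamma$ times this number when $\tau(j)\ne\tau'(j)$.

If $\tau\ne\tau'$, the two polynomials have degree less than $k$, so they differ at more than $s-k$ of the points $j=1,\dots,s$. It follows that

$$\|X\|^2\le\Big\|\sum_\tau Z_{\tau,s}\Big\|^2\le\gamma^{s-k}\Big\|\sum_\tau G_\tau\Big\|^2+\sum_\tau\|G_\tau\|^2\le(\gamma^{s-k}+D^{-2})\|Y\|^2.$$

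Finally, $\gamma^{s-k}=D^{-(1-1/r)^2}\le D^{-1+2/r}$ and $D^{1/r}\ge2$. The factor is therefore at most $D^{-1+3/r}$. ∎

### A.7. Proof of Theorem 2

Fix an integer $r>4/\varepsilon$. Given a graph and a clique size $k\geq 2$, build the stage of Section 6. Turn each of its inequalities into an equation by adding a positive semidefinite slack matrix.

Let $\beta$ be the number of matrices in a stage, including $X$ and the slacks. It does not depend on the order of $Y$. The numbers $D$ and $|\mathbb F|$ are at most $C(k,r)\ell_0^{C(k,r)}$, and any fixed power of $\ell_0$ is $O(N)$. Hence

$$D\le C(k,r)N,\qquad\beta\le C(k,r)N^3.$$

*The problem.* Let $T$ be the least integer with $D^T\ge(4\beta)^r$. Take a scalar $X_0\in[0,1]$. For $t=1,\dots,T$, impose a stage with input $X_{t-1}$ and output $X_t$. Place all variables and slacks on the diagonal of one positive semidefinite matrix, and constrain its other entries to be zero. The objective is $f=-\|X_T\|^2$.

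Every matrix in stage $t$ has order at most $D^t$. The total order $\nu$ therefore satisfies

$$D^T\le\nu\le4\beta D^T\le D^{T(1+1/r)}. \tag{25}$$

By the minimality of $T$, we also have $\nu\le D(4\beta)^{r+1}\le C(k,r)N^{3r+4}$. The problem can thus be constructed in time $C(k,r)N^{O(r)}$. The exponent does not depend on $k$.

*Assumption A.1.* Taking traces in (14)–(16) and (18) shows that every block has trace at most one. This gives the outer radius.

For an interior point, let $\vartheta=1/(4\beta q)$. Since $\beta\ge|\mathbb F|$, we have $\vartheta<\xi$. Start from $X_0=\frac12$. In a stage with input $yI$, take

$$E_{\pi,g}=G^\rho_\tau=\vartheta yI,\qquad J^\rho_{\pi,\tau,g}=\vartheta^2yI,\qquad Z^\rho_{\tau,j,a}=\vartheta^{j+1}yI,\qquad X=\vartheta^{s+2}yI,$$

and define $J^\rho_{\pi,\tau,0}$ by (15). Each sum has at most $\beta$ terms, and the symbol $*$ ensures that $Z^\rho_{\tau,j}\succeq(\vartheta^{j+1}y/q)I$.

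Hence every variable and slack of the stage is bounded below by $\vartheta^{s+2}yI$. Since $sT\le\log_2\nu$, this point and a valid inner radius have polynomial bit length.

*The gap.* We have $f_{\max}=0$, and $f\ge-1$ because $\operatorname{tr}X_T\le1$.

If the graph has a $k$-clique, Lemma 5(a) with $X_0=1$ gives $f_{\min}=-1$. A point with ratio $\nu^{1-\varepsilon}$ then satisfies $\|X_T\|^2\ge\nu^{-1+\varepsilon}$.

If it has no $k$-clique, Lemma 5(b) and (25) show that every feasible point satisfies

$$\|X_T\|^2\le D^{-T(1-3/r)}\le\nu^{-(1-3/r)/(1+1/r)}\le\nu^{-1+4/r}<\nu^{-1+\varepsilon}.$$

Comparing $\|X_T\|^2$ with $\nu^{-1+4/r}$ at the point returned by the algorithm decides whether a $k$-clique exists. The total time is $C(k,r)N^{O(r)}$ with $r$ fixed, so $\mathrm{FPT}=\mathrm{W}[1]$. ∎

### A.8. Proof of Corollary 1

Apply Theorem 1 to $f(x)=-\|Sx\|_2^2$. Since $f_{\max}\le0$, inequality (2) gives $\|S\hat x\|_2^2\ge-f_{\min}/\sigma$ with $\sigma=O(\nu\log\nu)$.

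In the problems of Section A.7, the maximum of $\|X_T\|$ is either $1$ or at most $\nu^{-1/2+2/r}$. Choosing $r>2/\varepsilon$, with $r\ge5$, gives the second assertion. ∎
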